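# Trading Rounds for Accuracy under Differential Privacy Between Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a dataset are split between several owners, a joint linear model can be estimated privately after a single exchange of perturbed random projections. We ask what further exchanges are worth, and answer the question for ridge regression under $(\epsilon,\delta)$-distributed differential privacy.

Let there be $n$ observations, $p$ bounded features and penalty $\lambda$, and put $\eta=p/(n\lambda\epsilon^2)$. For every fixed $R$ and small $\eta$, the optimal squared distance to the non-private solution after $R$ rounds is
$$\eta^{\lceil R/2\rceil}+s\,\eta,$$
up to constants and powers of $\log(1/\delta)$. Here $s\le1$ measures the largest coefficients and residuals, and can be nearly as small as $1/p$. Thus an even-numbered round never improves the rate, while an odd-numbered round multiplies the error by $\eta$ until a floor is reached. The lower bound holds for all broadcast protocols, with messages of any length. When $p=n$, no bounded number of rounds is consistent, although $O(\log n)$ rounds are.

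## 1. Introduction

Measurements on the same individuals are often held by institutions that may not pool them. Each institution would nevertheless like to know the effect of its own features after adjusting for everybody else's.

Heinze-Deml et al. (2017) proposed PriDE for this purpose. Each party broadcasts a perturbed random projection of its features, once, and then solves a local problem. The privacy guarantee protects a *single attribute value*. Accuracy is measured by the distance to the solution on the pooled data.

This unit of privacy has a consequence that a single exchange cannot exploit. Suppose a party holds $\mathbf X_k$ and the others need the predictions $\mathbf X_k\mathbf b$. If they compute them from perturbed features, they inherit noise proportional to $\|\mathbf b\|_2$. If the owner releases the predictions directly, noise proportional to $\|\mathbf b\|_\infty$ suffices. When the signal is spread over many features, the second quantity is far smaller. However, the owner must first know $\mathbf b$, which is what the parties are trying to estimate. *How many rounds does it take to pass from the $\ell_2$ price of privacy to the $\ell_\infty$ price?*

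**Summary of contributions.** We describe the setting in §2. In §3 we assemble known sketching tools into an interactive algorithm, ReSIDE (Refined Sketch for Interactive Distributed Estimation). In §4 we show:

- §4.1 **Privacy.** ReSIDE is private even if all but one of the parties collude.
- §4.2 **Utility.** Every two rounds multiply its squared error by about $\eta$, down to the $\ell_\infty$ price. No assumption on rank or conditioning is needed.
- §4.3 **Optimality.** For any fixed number of rounds, no protocol has a better rate. This is our main result.

In §5 we work out two scaling regimes, and in §6 we compare with earlier work.

## 2. Problem setting

There are $K\ge2$ parties. Party $k$ holds a block $\mathbf X_k$ of $\tau=p/K$ columns of $\mathbf X\in[-1,1]^{n\times p}$. The response $Y\in\mathbb R^n$ is known to all. With $\mu=n\lambda>0$, the target and its residual are
$$\boldsymbol\beta^*=\arg\min_{\mathbf b}\ \|Y-\mathbf X\mathbf b\|^2+\mu\|\mathbf b\|^2,\qquad \mathbf r^*=Y-\mathbf X\boldsymbol\beta^*.$$
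We measure the size of the solution in two ways:
$$\mathcal E=\|\boldsymbol\beta^*\|^2+\frac{\|\mathbf r^*\|^2}{\mu},\qquad 
\mathcal L=\sum_{k=1}^K\|\boldsymbol\beta_k^*\|_\infty^2+\frac{\|\mathbf r^*\|_\infty^2}{\mu}.$$
Since $\mu\mathcal E$ is the optimal value of the objective,
$$\mathcal L\le\mathcal E\le\|Y\|^2/\mu.\tag{1}$$
If the coefficients are of comparable size, and so are the residuals, then $\mathcal L/\mathcal E=O(1/\tau+1/n)$.

**Protocols.** In each round all parties broadcast simultaneously. A message may be any measurable function of the sender's block, $Y$, public coins, the sender's private coins and earlier messages. The *transcript* $T$ consists of the public coins and all messages. The *view* of party $k$ consists of $T$, $Y$, $\mathbf X_k$ and its own coins. From this view the party computes $\widehat{\boldsymbol\beta}_k$, which need not be published. PriDE is a one-round protocol.

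**Notation.** Unmarked norms are Euclidean or spectral, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and subscripts indicate dependence. Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$, and
$$J=\lceil R/2\rceil,\qquad \eta=\frac{p}{\mu\epsilon^2},\qquad \bar\eta=\eta\log(1/\delta).$$

## 3. The ReSIDE algorithm

Put $\sigma=6\sqrt{\log(1/\delta)}/\epsilon$, $\nu=\sigma\sqrt R$ and $n_{subs}=\lfloor\mu/\sigma^2\rfloor$. Below, $\mathbf W_k,\boldsymbol\xi_k,\boldsymbol\xi_k'$ have independent standard Gaussian entries, drawn privately and afresh at each use.

> **Algorithm 1** ReSIDE
>
> 1. Draw a public matrix $\mathbf S\in\{\pm1\}^{n_{subs}\times n}$ uniformly at random.
> 2. *(One round.)* Party $k$ broadcasts $\mathbf Z_k=\mathbf S\mathbf X_k+\sqrt\mu\,\mathbf W_k$. Let $\mathbf Z=[\mathbf Z_1,\dots,\mathbf Z_K]$.
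> 3. Set $\widehat{\mathbf H}=\mathbf Z^\top\mathbf Z/n_{subs}$ and $\boldsymbol\beta=\arg\min_{\mathbf b}\|\mathbf SY-\mathbf Z\mathbf b\|$. Perform Steps 4–6 a total of $J-1$ times.
> 4. *(One round.)* Party $k$ broadcasts $\mathbf X_k\boldsymbol\beta_k+\nu\|\boldsymbol\beta_k\|_\infty\boldsymbol\xi_k$. Let $\mathbf r$ be $Y$ minus the sum of these messages.
> 5. *(One round.)* Party $k$ broadcasts $\mathbf g_k=\mathbf X_k^\top\mathbf r+\nu\|\mathbf r\|_\infty\boldsymbol\xi_k'$. Stack these into $\mathbf g$.
> 6. Set $\boldsymbol\beta\leftarrow\boldsymbol\beta+\widehat{\mathbf H}^{-1}(\mathbf g-\mu\boldsymbol\beta)$.
>
> **Output:** $\widehat{\boldsymbol\beta}=\boldsymbol\beta$, after $2J-1\le R$ rounds.

In **Step 2** the projection mixes observations, as in Wu et al. (2022), whereas PriDE mixes features. The noise variance equals $\mu$, so $\widehat{\mathbf H}$ is unbiased for $\mathbf H=\mathbf X^\top\mathbf X+\mu\mathbf I$. The perturbation therefore supplies the ridge penalty.

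In **Steps 4–6** the parties take a sketched Newton step (Pilanci and Wainwright, 2016). The vectors $\boldsymbol\beta$ and $\mathbf r$ are public, so the noise can be calibrated to their largest entries without clipping.

## 4. Analysis

We apply the privacy notion of Heinze-Deml et al. (2017) to each party's view.

**Definition 1 (Distributed differential privacy).** *A protocol is $(\epsilon,\delta)$-private if, for every $k$, all $\mathbf X,\mathbf X'$ that differ in one entry outside block $k$, and every measurable set $\mathcal D$,*
$$\mathbb P[\mathrm{view}_k(\mathbf X,Y)\in\mathcal D]\le e^\epsilon\,\mathbb P[\mathrm{view}_k(\mathbf X',Y)\in\mathcal D]+\delta .$$

Every view contains $T$, so the same inequality holds for $T$ when any one entry of $\mathbf X$ changes. Our lower bound uses only this consequence.

**Definition 2 (Optimal error).** *$\mathfrak R_R(s)$ is the infimum of all $t$ for which some $(\epsilon,\delta)$-private $R$-round protocol has $\mathbb P[\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le t]\ge3/4$ on every dataset with $\mathcal E\le1$ and $\mathcal L\le s$.*

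### 4.1 Distributed privacy guarantee

**Theorem 1.** *ReSIDE is $(\epsilon,\delta)$-private. The guarantee also holds for the joint view of all parties other than the owner of the changed entry.*

*Proof.* Fix $\mathbf S$ and the coins of the other parties. Their joint view is then a function of the owner's messages, which are adaptively chosen Gaussian mechanisms.

The sensitivities in Steps 2, 4 and 5 are at most $2\sqrt{n_{subs}}$, $2\|\boldsymbol\beta_k\|_\infty$ and $2\|\mathbf r\|_\infty$. The ratio of sensitivity to noise is therefore at most $2/\sigma$ in the first round and $2/\nu$ in each later round. Lemma 8 applies with $\varrho\le4/\sigma^2$, and $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon/9+2\epsilon/3\le\epsilon$. ∎

### 4.2 Approximation error of ReSIDE

**Assumption 1.** *$p\ge\log n$ and $R\bar\eta\le c$, for a sufficiently small absolute constant $c$.*

**Theorem 2 (Approximation guarantee).** *Under Assumption 1, for every dataset, with probability at least $1-4Re^{-p}$,*
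$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2+\frac{\|\mathbf X(\widehat{\boldsymbol\beta}-\boldsymbol\beta^*)\|^2}{\mu}\ \le\ \underbrace{(CR\bar\eta)^{J}\,\mathcal E}_{\text{(i)}}+\underbrace{CR\bar\eta\,\mathcal L}_{\text{(ii)}}.$$

*Proof strategy.* (See §A.1.) The sketch approximates $\mathbf H$ to relative error $O(\sqrt{\bar\eta})$, which gives the contraction in (i). The noise in Steps 4 and 5 scales with the largest entries of the current iterate. These are bounded by the largest entries of the solution plus the current error. The first part gives (ii), and the second is absorbed into the contraction.

### 4.3 Optimality

**Theorem 3 (Lower bound).** *Let $\lambda\le1$ and $\delta\le c_R\epsilon^2$. Suppose that*
$$C_R\le p_0\le\min\{p,\ \mu\epsilon^2/\log(e/\epsilon)\},$$
*and put $\eta_0=p_0/(\mu\epsilon^2)$.*

*(a) Let $K\log(p_0)/p_0\le s\le1$. For every $(\epsilon,\delta)$-private $R$-round protocol there is a dataset with $\mathcal E\le1$, $\mathcal L\le s$ and $\|\mathbf X\|^2\le\mu$ on which*
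$$\mathbb P\big[\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\ge c_R\,\eta_0^{\lceil R/2\rceil}\big]\ge2/5 .$$

*(b) Let $0<s\le1$. For protocols with any finite number of rounds, the same conclusion holds with the threshold $c\,s\,\eta_0$. In this part all constants, including those in the hypotheses, are absolute.*

*Proof strategy.* (See §A.2–A.5.) We group the parties into two players, Alice and Bob. We then build a design in which one block of Alice's coefficients is close to a multiple of
$$V_J^\top U_J\cdots V_1^\top U_1w_0 .$$
Alice holds the independent random matrices $U_j$, and Bob holds the $V_j$ and $w_0$. This is a linear form of pointer chasing. An entropy inequality for matrix-vector products (Lemma 11) shows that the parties can advance by only one factor per round.

Using $U_j,V_j$ directly as data would give only $(p/\mu)^J$. To obtain the factor $\epsilon^{-2J}$, we take matrices with only about $\mu\epsilon^2$ rows and stretch them by a common random matrix. The analysis conditions on this matrix, so the players' inputs remain independent. The protocol is not given the matrix, so privacy still limits what it can reveal (Lemma 6).

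**Corollary 4.** *Let $\lambda\le1$, $\delta\le c_R\epsilon^2$, $p\ge\max\{C_R,\log n\}$, $\bar\eta\le1$ and $\log(p)/\tau\le s\le1$. Then*
$$c_R\big(\eta^{\lceil R/2\rceil}+s\eta\big)\ \le\ \mathfrak R_R(s)\ \le\ C_R\big(\bar\eta^{\lceil R/2\rceil}+s\bar\eta\big).$$
*The constants do not depend on $K$.*

*Proof.* Since $\log(1/\delta)\ge\log(e/\epsilon)$, Theorem 3 applies with $p_0=p$. For the upper bound use Theorem 2 if $R\bar\eta\le c$, and output zero otherwise. ∎

**Discussion.** For $s=1$ the rate does not depend on $R$, so a worst-case analysis over all solutions of bounded size cannot detect the value of interaction. That value appears when no single feature or observation dominates.

Rounds are useful in pairs. One round distributes predictions, from which each party learns how to correct its own coefficients. This correction changes the coefficients of correlated features held elsewhere. Their owners need a second round to hear of it before they can send better predictions.

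## 5. Two scaling regimes

**Moderate dimension.** Fix $K$, $\epsilon$, $\lambda\le1$ and $\phi\in(0,1)$. Let $p\asymp n^\phi$, $\delta=1/n$ and $s=\log(p)/\tau$. Up to logarithms, Corollary 4 gives
$$\mathfrak R_R(s)\asymp n^{-\min\{(1-\phi)\lceil R/2\rceil,\ 1\}}.$$
Exactly $2\lceil1/(1-\phi)\rceil-1$ rounds are needed to reach the dimension-free rate $1/n$. For $\phi=3/4$ the rates are as follows.

| Rounds | 1, 2 | 3, 4 | 5, 6 | 7 or more |
|---|---|---|---|---|
| Optimal squared error | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |

**High dimension.** The guarantee for PriDE concerns $p\ge n$. There Assumption 1 fails for $\lambda\le1$, but a first-order method still pays only the $\ell_\infty$ price.

**Proposition 5.** *Let $p\ge n$, $\Lambda\ge1$ and $s>0$. There is an $(\epsilon,\delta)$-private $R$-round protocol such that, whenever $\|\mathbf X\|^2\le(\Lambda-1)\mu$, $\mathcal E\le1$ and $\mathcal L\le s$,*
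$$\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le e^{-R/\Lambda}+36(R/\Lambda)\,s\bar\eta .$$

The proof is in §A.6. Take $p=n$, $K=\Lambda=2$, $\lambda=\epsilon=1$, $\delta=1/n$ and $s=2\log(n)/n$. Then $\lceil2\log n\rceil$ rounds give squared error $O(\log^3(n)/n)$. On the same class of datasets, Theorem 3 with $p_0=n$ shows that the error of every protocol with a bounded number of rounds stays bounded away from zero.

## 6. Related work

**Private estimation from vertically partitioned data.** PriDE builds on the mechanism of Kenthapadi et al. (2013) and comes with an upper bound for one round. Wu et al. (2022) prove consistency of a one-round release that mixes observations. Chakraborty et al. (2025) find minimax rates for a single correlation.

The closest work is that of Auddy et al. (2026). They estimate a population regression vector under record-level privacy, comparing simultaneous with sequential messages on fresh blocks of samples. Up to logarithms, they obtain the rates $p^2/(n\epsilon^2)$ and $p/(n\epsilon^2)$ for equal budgets. Their target and privacy unit differ from ours, and their protocols use each block of samples for two messages. Theorem 3 allows arbitrary reuse of the data and treats every fixed number of rounds. We know of no earlier matching trade-off between rounds and accuracy for private vertical regression.

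**Sketching.** The ingredients of ReSIDE are known. Sheffet (2019) interprets the noise in a private sketch as a ridge penalty. Pilanci and Wainwright (2016) introduced the iterative Hessian sketch, and Lev et al. (2026) give a private version for a trusted curator. Theorem 2 adapts these ideas to a vertical partition and identifies the role of $\mathcal L$.

**Communication lower bounds.** McGregor et al. (2010) showed that two-party privacy limits information, and Lemma 10 is a standard bound of this kind. The induction in Lemma 7 follows the pointer chasing argument of Nisan and Wigderson (1993). Joseph et al. (2020) used pointer chasing for round separations in local privacy.

Lemma 11 extracts many nearly independent directions from a large set, as do the Gap-Hamming proofs of Chakrabarti and Regev (2012) and Sherstov (2012). Hadar et al. (2019) connect Gap-Hamming to correlation estimation. Langberg et al. (2019) prove a min-entropy inequality for matrix-vector products over $\mathbb F_2$. Our argument needs a real-valued inequality that tracks scale, together with the stretching construction that supplies the dependence on $\epsilon$.

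## 7. Conclusions and further work

We have determined how the accuracy of ridge regression under privacy between features depends on the number of rounds. The result also bears on the errors-in-variables correction suggested by Heinze-Deml et al. (2017). Such a correction may remove bias, but no processing of one or two rounds of private messages improves on the rate $\eta$ over our class.

The upper and lower bounds differ by powers of $\log(1/\delta)$, and our constant $c_R$ decays very quickly. In particular, for $p=n$ we prove that unboundedly many rounds are necessary, but not that $\log n$ are. The lower bound concerns bounded features that need not be standardized. It does not cover cryptographic assumptions or secret channels between three or more parties. Other losses, and a version with an effective dimension in place of $p$, remain to be studied.

# Supplementary Information

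## Appendix A. Proofs

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Lemmas 8–12 are in Appendix B.

### A.1 Proof of Theorem 2

Define
$$\bar{\mathbf X}=\begin{bmatrix}\mathbf X\\ \sqrt\mu\,\mathbf I\end{bmatrix},\qquad \bar{\mathbf r}=\begin{bmatrix}\mathbf r^*\\-\sqrt\mu\,\boldsymbol\beta^*\end{bmatrix},\qquad \bar{\mathbf S}=[\mathbf S,\mathbf W_1,\dots,\mathbf W_K].$$
Then $\mathbf Z=\bar{\mathbf S}\bar{\mathbf X}$ and $\mathbf SY=\mathbf Z\boldsymbol\beta^*+\bar{\mathbf S}\bar{\mathbf r}$. Also $\bar{\mathbf X}^\top\bar{\mathbf r}=0$ and $\|\bar{\mathbf r}\|^2=\mu\mathcal E$.

The rows of $\bar{\mathbf S}$ are independent and isotropic. Apply Lemma 9 to their projections on the span of $\bar{\mathbf r}$ and the columns of $\bar{\mathbf X}$. With probability at least $1-2e^{-p}$, the matrix $\mathbf B=\mathbf H^{-1/2}\widehat{\mathbf H}\mathbf H^{-1/2}$ satisfies
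$$\|\mathbf B-\mathbf I\|\le\rho,\qquad \|\mathbf H^{-1/2}\mathbf Z^\top\bar{\mathbf S}\bar{\mathbf r}\|/n_{subs}\le\rho\sqrt{\mu\mathcal E},$$
where $\rho=C\sqrt{p/n_{subs}}$. Put $\omega=\nu\sqrt{p/\mu}=6\sqrt{R\bar\eta}$. By Assumption 1, $\omega$ is small and $\rho\le C\omega\le1/2$.

For an iterate $\boldsymbol\beta$ let $e=\|\mathbf H^{1/2}(\boldsymbol\beta-\boldsymbol\beta^*)\|/\sqrt\mu$. Its square is the quantity to be bounded. The normal equations in Step 3 give $e\le2\rho\sqrt{\mathcal E}$ for the first iterate.

Now consider one pass through Steps 4–6, and let $b^2=\sum_k\|\boldsymbol\beta_k\|_\infty^2$. Given the past, $\mathbf r=Y-\mathbf X\boldsymbol\beta-\nu b\,\boldsymbol\xi$ and
$$\mathbf g-\mu\boldsymbol\beta=-\mathbf H(\boldsymbol\beta-\boldsymbol\beta^*)-\nu b\,\mathbf X^\top\boldsymbol\xi+\nu\|\mathbf r\|_\infty\boldsymbol\xi',$$
with standard Gaussian vectors $\boldsymbol\xi,\boldsymbol\xi'$. We have $\|\mathbf H^{-1/2}\mathbf X^\top\|\le1$ and $p\ge\log n$. Gaussian concentration therefore bounds each of $\|\mathbf H^{-1/2}\mathbf X^\top\boldsymbol\xi\|$, $\|\boldsymbol\xi'\|$ and $\|\boldsymbol\xi\|_\infty$ by $3\sqrt p$, except with total probability at most $4e^{-p}$. On this event, the triangle inequality gives
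$$b\le\sqrt{\mathcal L}+e,\qquad \|\mathbf r\|_\infty/\sqrt\mu\le\sqrt{\mathcal L}+e+3\omega b\le2(\sqrt{\mathcal L}+e).$$
Since $\|\mathbf I-\mathbf B^{-1}\|\le2\rho$, $\|\mathbf B^{-1}\|\le2$ and $\mathbf H\succeq\mu\mathbf I$, the error of the next iterate is at most
$$2\rho e+6\omega b+6\omega\|\mathbf r\|_\infty/\sqrt\mu\ \le\ (2\rho+18\omega)e+18\omega\sqrt{\mathcal L}.$$
The factor $2\rho+18\omega$ is at most $C\omega\le1/2$. After $J-1$ passes, $e\le(C\omega)^J\sqrt{\mathcal E}+36\omega\sqrt{\mathcal L}$. Squaring and a union bound finish the proof. ∎

### A.2 The hard datasets

Let Alice consist of the first $\lfloor K/2\rfloor$ parties and Bob of the rest. Each holds at least $p/3$ columns. For part (a) of Theorem 3 let $J=\lceil R/2\rceil$, and for part (b) let $J=1$.

Let $q\le\mu/(2J+3)$ be a power of $4$, to be chosen in §A.5. Let $N$ be the largest multiple of $q$ not exceeding $\mu/(2J+3)$, so that $N\ge\mu/(4J+6)$.

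A Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2\mathbf I$ is a $q\times q$ Hadamard matrix with row sums $\sqrt q$. Stack $N/q$ copies of it to obtain $Q\in\{\pm1\}^{N\times q}$. Then $Q^\top Q=N\mathbf I$ and $Q\mathbf 1=\sqrt q\,\mathbf 1$. Define
$$\tilde{\mathbf X}=\begin{bmatrix}QD\\ Q&Q\\ &A_1&B_1\\ &&Q&Q\\ &&&\ddots&\ddots\\ &&&&A_J&B_J\\ &&&&&Q&Q\\ &&&&&&Q\end{bmatrix},\qquad \tilde Y=\begin{bmatrix}aQu\\0\\ \vdots\\0\end{bmatrix}.$$
There are $2J+3$ block rows of height $N$. We name the block columns $\mathsf b_0,\mathsf a_0,\dots,\mathsf b_J,\mathsf a_J$ from left to right. Bob holds the $\mathsf b_j$ and Alice the $\mathsf a_j$. The dataset is $(\tilde{\mathbf X}/2,\tilde Y/2)$, padded with zero rows and columns. The rows fit because $\mu\le n$.

- For part (a), $u=\mathbf 1/\sqrt q$, the matrix $D$ is diagonal with independent random signs, and $a\in(0,1]$ is a constant chosen later.
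- For part (b), $u$ is the first coordinate vector, $D=\mathbf I$ and $a=\sqrt s$.

In both cases $Y$ is deterministic, and $\mathcal E\le a^2$ by (1).

The blocks $A_j,B_j\in[-2,2]^{N\times q}$ are generated from *seeds* $U_j,V_j\in\mathbb R^{m\times q}$. All seed entries are independent with mean zero, variance one and nonnegative differential entropy. The block $A_j$ is a function of $U_j$, a common random variable $\Gamma$ and noise belonging to Alice. Likewise $B_j$ is a function of $V_j$, $\Gamma$ and noise belonging to Bob. The seeds, $D$, $\Gamma$ and the noises are independent. The protocol receives only the resulting dataset. Put $\theta=\sqrt{q/m}$.

### A.3 Hiding the seeds in the data

**Lemma 6.** *For every $J$ and $\zeta\in(0,1)$ there is $c_0\in(0,1/8]$ with the following property. Suppose*
$$q\ge1/c_0,\qquad q\log(e/\epsilon)\le c_0N\epsilon^2,\qquad\delta\le c_0\epsilon^2 .$$
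*Then there are an even $m\in[N\epsilon^2/2,\ N\epsilon^2/c_0]$, a number $b\ge1/\pi$ and a construction as above for which $\theta\le\zeta$ and the following hold.*

*(i) For every $(\epsilon,\delta)$-private protocol and every seed column $z$,*
$$I(z;T\mid\Gamma,D,\text{all other seed columns})\le15m .$$

*(ii) With probability at least $0.99$, for all $j$,*
$$\big\|\tfrac1N[A_j,B_j]^\top[A_j,B_j]-\mathbf I\big\|\le C\theta,\qquad \big\|\tfrac1NB_j^\top A_j-\tfrac bmV_j^\top U_j\big\|\le\zeta\theta .$$

The constants $15$ and $C$ do not depend on $\zeta$. This will allow us to choose $\zeta$ after the entropy bound is known.

*Proof.* Let $\epsilon_0=c\zeta$ for a small absolute constant $c$. We choose $c_0$ last, small in terms of $\zeta$ and $J$. Note that $\theta^2\le2c_0$.

**Case 1: $\epsilon\le\epsilon_0$.** Let $m=2\lfloor N\epsilon^2/2\rfloor$ and $b=1/\pi$. Take standard Gaussian seeds and standard Gaussian matrices $\Gamma_j\in\mathbb R^{N\times m}$ and $G_j\in\mathbb R^{N\times2q}$. Put $\Gamma=(\Gamma_j)_j$ and
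$$[A_j,B_j]=\operatorname{sign}\big(\Gamma_j[U_j,V_j]/\sqrt m+G_j\big).$$
The left half of $G_j$ is Alice's noise and the right half is Bob's.

*Proof of (i).* Let $z$ be a column of $[U_j,V_j]$, and let $G_z$ be the corresponding column of $G_j$. The resulting data column is $x=\operatorname{sign}(g)$, where $g=\Gamma_jz/\sqrt m+G_z$.

Let $P$ be the projection onto the span of the other $2q-1$ columns of $[U_j,V_j]$. Let $\mathcal F$ consist of $D$, all other seed columns, all other noise columns, the $\Gamma_i$ with $i\ne j$, and $\Gamma_jP$. Then $\mathcal F$ and $x$ determine the dataset.

Conditioning on noise independent of $z$ cannot decrease the information about $z$. So the quantity in (i) is at most
$$I(z;T\mid\mathcal F,\Gamma_j)\le I(z,\Gamma_j;T\mid\mathcal F)\le I(x;T\mid\mathcal F)\le I(z;T\mid\mathcal F)+I(x;T\mid\mathcal F,z).\tag{2}$$
The middle inequality holds because the protocol sees only the dataset. Write
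$$g=\Gamma_jPz/\sqrt m+\psi\,\xi+G_z,\qquad \psi=\frac{\|(\mathbf I-P)z\|}{\sqrt m},\qquad \xi=\frac{\Gamma_j(\mathbf I-P)z}{\|(\mathbf I-P)z\|}.$$
The vector $\xi$ is standard Gaussian and independent of $(\mathcal F,z,G_z)$. Given $(\mathcal F,z)$, the entries of $x$ are therefore independent. By Lemma 10, the last term of (2) is at most $N(6\epsilon^2+8\delta)\le14m$.

For the other term, $I(z;T\mid\mathcal F)\le I(z;g\mid\mathcal F)\le I(z;g\mid\mathcal F,\xi)$. Given $(\mathcal F,\xi)$, the vector $g$ is a signal in a known subspace of dimension at most $2q$, plus the noise $G_z$.

The variables $Pz$ and $\psi$ are conditionally independent, and $\operatorname{Var}\psi\le1/m$ by the Gaussian Poincaré inequality. Hence the expected total conditional variance of the signal is at most $N(2q-1)/m+N/m=2qN/m$. The Gaussian channel bound and Jensen's inequality give
$$I(z;g\mid\mathcal F,\xi)\le q\log(1+N/m)\le2q\log(e/\epsilon)\le m .$$

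*Proof of (ii).* Let $\Sigma=[U_j,V_j]^\top[U_j,V_j]/m$, and let $\Sigma^\circ$ be $\Sigma$ with its diagonal set to zero. By Lemma 9, $\|\Sigma-\mathbf I\|\le C\theta\le1$ except with probability $2e^{-q}$. Condition on such seeds.

The rows of $[A_j,B_j]$ are then independent copies of $x=\operatorname{sign}(y+y')$, with independent $y\sim\mathcal N(0,\Sigma)$ and $y'\sim\mathcal N(0,\mathbf I)$. The correlation matrix of $y+y'$ is $\mathbf I+F$, where $F=\Sigma^\circ/2+O(\theta^2)$ in spectral norm.

The arcsine identity gives $\mathbb Exx^\top=\mathbf I+\frac2\pi\arcsin F$, with the arcsine taken entrywise. The spectral norm is submultiplicative for entrywise products, so the power series gives $\|\arcsin F-F\|\le\|F\|^3$. Thus
$$\mathbb Exx^\top=\mathbf I+\Sigma^\circ/\pi+O(\theta^2).$$

For fixed $v$, the conditional mean $\mathbb E[v^\top x\mid y]=\sum_lv_l(2\Phi(y_l)-1)$ is an odd, $\|v\|$-Lipschitz function of $y$. Here $\Phi$ is the normal distribution function. Hoeffding's lemma given $y$, followed by Gaussian concentration, yields $\mathbb Ee^{v^\top x}\le e^{3\|v\|^2/2}$.

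By Lemma 9, the empirical second moment is within $C\sqrt{q/N}\le C\epsilon\theta$ of $\mathbb Exx^\top$, except with probability $2e^{-q}$. The total error $C\theta(\theta+\epsilon)$ is at most $\zeta\theta$. A union bound over $j$ proves (ii).

**Case 2: $\epsilon>\epsilon_0$.** Let $m=N$, let $\Gamma$ be constant, and take seeds uniform on $[-\sqrt3,\sqrt3]$. Divide this interval into $L\ge2$ equal parts. Round each seed entry to the midpoint of its part, obtaining $U_j+E_j$ and $V_j+E_j'$. Put
$$b=(1-L^{-2})^{-1},\qquad A_j=\sqrt b\,(U_j+E_j),\qquad B_j=\sqrt b\,(V_j+E_j').$$
Each of $A_j,B_j,LE_j,LE_j'$ has independent centered entries of variance one in $[-\sqrt3,\sqrt3]$. Lemma 9 applied to $[A_j,B_j]$ gives the first bound in (ii). For the second, write
$$B_j^\top A_j-bV_j^\top U_j=\sqrt b\,E_j'^\top A_j+bV_j^\top E_j .$$
Lemma 9 applied to $[LE_j',A_j]$ and $[V_j,LE_j]$ bounds the norm of this matrix by $CN\theta/L$. Choose $L=\lceil C/\zeta\rceil$, and take a union bound as before.

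Finally, Lemma 10 bounds the information in (i) by $N(6\epsilon^2+4L\delta)$. This is at most $7m$ once $c_0\le1/(4L)$. ∎

### A.4 One factor per round

Put $M_{2j-1}=U_j$ and $M_{2j}=V_j^\top$. Let $d_t=q$ for even $t$ and $d_t=m$ for odd $t$. Define
$$w_0=\sqrt q\,Du,\qquad w_t=M_tw_{t-1}/\sqrt{d_{t-1}}\in\mathbb R^{d_t}.$$
Then $\mathbb E\|w_t\|^2=d_t$.

**Lemma 7.** *There is $\gamma>0$, depending only on $J$, with the following property. In either part of Theorem 3, if Lemma 6(i) holds, then every estimate $\widehat w$ computed from the views of Alice's parties satisfies*
$$\mathbb P\big[\|\widehat w-w_{2J}\|>\gamma\sqrt q\big]\ge1/2 .$$

*Proof.* The seed columns are independent. The chain rule and Lemma 6(i) therefore give
$$h(M_t\mid T,\Gamma,D,M_1,\dots,M_{t-1})\ge-15mq,\qquad h(z\mid T,\Gamma)\ge-15m\tag{3}$$
for every $t$ and every seed column $z$.

A player's *state* consists of that player's seeds, noise and private coins. Bob's state also includes $D$. The two states are independent given $\Gamma$ and the public coins. This conditional independence is preserved whenever we also condition on a function of one state and the variables already conditioned on. We call this the rectangle property.

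*Part (a).* Pad the protocol to $2J$ rounds. Let $T_t$ be the transcript after $t$ rounds, and put
$$\mathcal H_t=(\Gamma,T_t,w_0,\dots,w_{t-1}).$$
Call Bob the owner of $t$ if $t$ is even, and Alice otherwise. Then $w_t$ is a function of $\mathcal H_t$ and its owner's state. By the rectangle property, the states are independent given each $\mathcal H_t$. We claim that for $1\le t\le2J$,
$$h(w_t\mid\mathcal H_t,\ \text{state of the non-owner})\ge-\alpha_td_t,\tag{4}$$
where $\alpha_0=0$ and $\alpha_t=4\alpha_{t-1}+C$.

Let $\mathcal G_t$ consist of $\mathcal H_{t-1}$ and the round-$t$ messages of the owner of $t$. The matrix $M_t$ is part of this owner's state. The vector $w_{t-1}$ is determined by $\mathcal H_{t-1}$ and the other state. Hence $M_t$ and $w_{t-1}$ are independent given $\mathcal G_t$, and $w_{t-1}$ has the same law given $\mathcal G_t$ as given $\mathcal H_{t-1}$.

For $t=1$ this law is uniform on $\{\pm1\}^q$. For $t>1$, induction gives $h(w_{t-1}\mid\mathcal G_t)\ge-\alpha_{t-1}d_{t-1}$. Also $h(M_t\mid\mathcal G_t)\ge-15mq$ by (3), since $\mathcal G_t$ is a function of the variables conditioned on there. Lemma 11 now gives
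$$h(w_t\mid\mathcal G_t,w_{t-1})\ge-\alpha_td_t .$$

Given $(\mathcal G_t,w_{t-1})$, the vector $w_t$ is independent of the non-owner's state. That state determines the remaining round-$t$ messages. This proves (4).

The non-owner of $2J$ is Alice, and her views are functions of $\mathcal H_{2J}$ and her state. Lemma 12 completes the argument.

*Part (b).* Here $w_1$ is the first column of $U_1$. Given $\mathcal G=(\Gamma,T)$ it is independent of $M_2$, whatever the number of rounds. Both bounds in (3) and Lemma 11 give $h(w_2\mid\mathcal G,w_1)\ge-Cq$. By the rectangle property, conditioning also on Alice's state does not change this entropy. Apply Lemma 12. ∎

### A.5 Proof of Theorem 3

We choose $\zeta$ below, depending only on $J$. Take $c_0$ from Lemma 6, and let $q$ be the largest power of $4$ not exceeding $c_0p_0/(4J+6)$. The hypotheses of the theorem then imply those of Lemma 6. Moreover $(J+1)q\le p/3$, so the columns fit, and
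$$\theta^2\ge c_0q/(N\epsilon^2)\ge c_J\eta_0 .\tag{5}$$

**The solution contains $w_{2J}$.** Work on the event in Lemma 6(ii). Let $\ell=4\mu/N$, so that $1\le\ell\le16J+24$. On the columns of $\tilde{\mathbf X}$,
$$\boldsymbol\beta^*=(H_0+\Delta)^{-1}f,\qquad H_0+\Delta=\tilde{\mathbf X}^\top\tilde{\mathbf X}/N+\ell\mathbf I .$$
The three terms are as follows.

- The vector $f$ equals $aDu$ on $\mathsf b_0$ and vanishes elsewhere.
- The matrix $H_0$ acts on each *level* $(\mathsf b_j,\mathsf a_j)$ as $\left[\begin{smallmatrix}\ell+2&1\\1&\ell+2\end{smallmatrix}\right]\otimes\mathbf I_q$.
- The matrix $\Delta$ consists of the blocks $[A_j,B_j]^\top[A_j,B_j]/N-\mathbf I$ on the disjoint pairs $(\mathsf a_{j-1},\mathsf b_j)$.

Thus $\|H_0^{-1}\|\le1$, and $\|\Delta\|\le C\theta\le1/2$ for small $\zeta$. In particular $\|\mathbf X\|^2\le N(3+\|\Delta\|)/4\le\mu$.

Expand $\boldsymbol\beta^*=\sum_{i\ge0}(-H_0^{-1}\Delta)^iH_0^{-1}f$. A factor $\Delta$ raises the level by at most one, so the terms with $i<J$ vanish on $\mathsf a_J$. The terms with $i>J$ have total norm at most $2a(C\theta)^{J+1}$.

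In the term $i=J$, only one path reaches $\mathsf a_J$. Each $\Delta$ passes from $\mathsf a_{j-1}$ to $\mathsf b_j$ through $B_j^\top A_j/N$. Each $H_0^{-1}$ passes from $\mathsf b_j$ to $\mathsf a_j$ through the scalar $-\chi$, where
$$\chi=\frac1{(\ell+2)^2-1}\ \ge\ \chi_0:=(16J+26)^{-2}.$$
Replace the factors $B_j^\top A_j/N$ by $bV_j^\top U_j/m$ one at a time, using Lemma 6(ii). Since $\theta\le\zeta$, we obtain
$$\Big\|\boldsymbol\beta^*_{\mathsf a_J}+a\chi^{J+1}(b\theta)^J\frac{w_{2J}}{\sqrt q}\Big\|\le C_J\,a\,\zeta\,\theta^J,\tag{6}$$
with $C_J$ independent of $\zeta$.

Choose $\zeta$ so that $C_J\zeta\le\frac12\gamma\chi_0^{J+1}\pi^{-J}$. Apply Lemma 7 to
$$\widehat w=-\frac{\sqrt q\ \widehat{\boldsymbol\beta}_{\mathsf a_J}}{a\chi^{J+1}(b\theta)^J}.$$
With probability at least $0.49$, the event in Lemma 6(ii) holds and, by (6),
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge\tfrac12\gamma\chi_0^{J+1}\pi^{-J}\,a\,\theta^J .\tag{7}$$

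**The dataset is admissible.** In part (b), $\mathcal L\le\mathcal E\le a^2=s$.

In part (a), $H_0+\Delta$ is independent of $D$, and its inverse has norm at most one. Condition on the blocks $A_j,B_j$. Each coordinate of $\boldsymbol\beta^*$ is then a weighted sum of independent signs with variance at most $a^2/q$. Each row of $\mathbf X$ has squared norm at most $2q$, so outside the first block row each coordinate of $\mathbf X\boldsymbol\beta^*$ is such a sum with variance at most $2a^2$.

The first block row contains $D$ and needs a separate argument. For a row $v^\top$ of $Q$, the corresponding coordinate of $\mathbf X\boldsymbol\beta^*$ is
$$\frac{a}{2\sqrt q}\,w_0^\top\operatorname{diag}(v)\,G\,w_0,$$
where $G$ is the $(\mathsf b_0,\mathsf b_0)$ block of $(H_0+\Delta)^{-1}$. The Neumann series gives $G=g_0\mathbf I+G'$, with a scalar $g_0\in(0,1]$ and $\|G'\|\le C\theta$. As $v^\top\mathbf 1=\sqrt q$, the mean of this quadratic form over $D$ is
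$$\frac a2\Big(g_0+q^{-1/2}\sum_iv_iG'_{ii}\Big).\tag{8}$$
Its deviation from the mean is controlled by the Hanson–Wright inequality. For independent signs $w$, this states that
$$\mathbb P\big[|w^\top Mw-\operatorname{tr}M|>t\big]\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$
There are only $q$ distinct rows $v$. So, with probability at least $0.99$, all the deviations are at most $Ca\sqrt{\log q}$.

To bound (8), observe that $G'$ is a function of the blocks $A_j,B_j$ alone, and $|G'_{ii}|\le1$ always. Applying one permutation to the columns of all these blocks preserves their joint law and permutes the diagonal of $G'$. This diagonal is therefore exchangeable.

Given its multiset of values, the sum over $\{i:v_i=1\}$ is a sample without replacement. The conditional mean of $\sum_iv_iG'_{ii}$ has absolute value at most $\sqrt q$. Hoeffding's inequality for sampling without replacement and a union bound over $v$ now bound (8) in absolute value by $Ca\sqrt{\log q}$, with probability at least $0.99$.

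There are at most $p_0$ nonzero columns and $\mu$ nonzero rows, and $\|Y\|_\infty\le a$. Apply Hoeffding's inequality to the remaining sums of signs. Altogether, with probability at least $0.96$,
$$\|\boldsymbol\beta^*\|_\infty^2\le Ca^2\frac{\log p_0}{q},\qquad\|\mathbf r^*\|_\infty^2\le Ca^2\log\mu .$$
Since $\mu\ge p_0\ge3$, this gives $\mathcal L\le C_Ja^2K\log(p_0)/p_0$. Choosing $a$ to be a small constant depending only on $J$ makes $\mathcal L\le s$.

**Conclusion.** In both parts, with probability at least $0.45$ the dataset is admissible and (7) holds. Hence on some admissible dataset, (7) holds with probability at least $2/5$ over the coins of the protocol. Squaring and using (5) proves the theorem. ∎

### A.6 Proof of Proposition 5

For $z=(\boldsymbol\beta,\mathbf r/\sqrt\mu)$ define
$$\mathcal Az=\big(\boldsymbol\beta-\mathbf X^\top\mathbf r/\mu,\ (\mathbf r+\mathbf X\boldsymbol\beta)/\sqrt\mu\big).$$
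The solution $z^*$ satisfies $\mathcal Az^*=(0,Y/\sqrt\mu)$, which is public. It has norm at most one and lies in the closed convex set
$$\mathcal C=\Big\{z:\ \sum_k\|\boldsymbol\beta_k\|_\infty^2+\|\mathbf r\|_\infty^2/\mu\le s\Big\}.$$

Start at $z=0$. In each round the parties send the messages of Steps 4 and 5 simultaneously, for the current public pair $(\boldsymbol\beta,\mathbf r)$. These give an unbiased estimate $\widehat{\mathcal Az}$ of $\mathcal Az$. Its total variance is at most $\nu^2sp/\mu=36Rs\bar\eta$, because $z\in\mathcal C$ and $n\le p$. The next iterate is the projection onto $\mathcal C$ of $z-(\widehat{\mathcal Az}-\mathcal Az^*)/\Lambda$.

Each party runs $2R$ Gaussian mechanisms with ratio at most $2/\nu$. Hence $\varrho\le4/\sigma^2$, and privacy follows as in Theorem 1.

The map $\mathcal A-\mathbf I$ is skew-symmetric with squared norm at most $\Lambda-1$. Therefore
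$$\|\mathbf I-\mathcal A/\Lambda\|^2\le(1-1/\Lambda)^2+(\Lambda-1)/\Lambda^2=1-1/\Lambda .$$
Projection does not increase the distance to $z^*$. So each round multiplies $\mathbb E\|z-z^*\|^2$ by at most $1-1/\Lambda$ and adds at most $36Rs\bar\eta/\Lambda^2$. Summing the geometric series gives the claim. ∎

## Appendix B. Supporting results

**Lemma 8 (Bun and Steinke, 2016).** *Consider an adaptive sequence of Gaussian mechanisms whose ratios of $\ell_2$-sensitivity to noise standard deviation are at most $t_1,t_2,\dots$. With $\varrho=\frac12\sum_it_i^2$, the sequence is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private.*

**Lemma 9 (Vershynin, 2010, Theorem 5.39 and Remark 5.40).** *Let $x_1,\dots,x_N$ be independent copies of $x\in\mathbb R^d$, where $N\ge d$ and $\mathbb Ee^{v^\top x}\le e^{2\|v\|^2}$ for all $v$. With probability at least $1-2e^{-d}$,*
$$\Big\|\frac1N\sum_ix_ix_i^\top-\mathbb Exx^\top\Big\|\le C\sqrt{d/N}.$$

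**Lemma 10 (Privacy limits information).** *Let $x$ have $N$ independent entries, each taking at most $L$ values. If $T$ is $(\epsilon,\delta)$-differentially private with respect to a change of one entry, then $I(x;T)\le N(6\epsilon^2+4L\delta)$.*

*Proof.* Independence gives $I(x;T)\le\sum_iI(x_i;T\mid x_{-i})$, so we may take $N=1$. Let $\pi_v=\mathbb P[x=v]$. Let $f_v\le1/\pi_v$ be the density of $T$ given $x=v$ with respect to the marginal law of $T$. Expectations below are under this marginal law.

Put $g_v=(f_v-e^\epsilon)_++(e^{-\epsilon}-f_v)_+$. Privacy gives $\mathbb Eg_v\le2\delta$. Since $g_v\le1/\pi_v$, it follows that $\mathbb Eg_v^2\le2\delta/\pi_v$. Also $|f_v-1|\le e^\epsilon-1+g_v$. Bounding relative entropy by the $\chi^2$-divergence,
$$I(x;T)\le\sum_v\pi_v\,\mathbb E(f_v-1)^2\le2(e^\epsilon-1)^2+4L\delta\le6\epsilon^2+4L\delta .\qquad∎$$

**Lemma 11 (Entropy of a matrix-vector product).** *Let $d$ be even and $\alpha,\kappa\ge0$. Let $M\in\mathbb R^{d'\times d}$ and $w\in\mathbb R^d$ be independent given $\mathcal G$, with*
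$$\mathbb E\|M\|_F^2\le dd',\qquad\mathbb E\|w\|^2\le d,\qquad h(M\mid\mathcal G)\ge-\kappa dd' .$$
*Suppose either that $h(w\mid\mathcal G)\ge-\alpha d$, or that $d$ is a power of $4$ and $w$ is uniform on $\{\pm1\}^d$ given $\mathcal G$. Then*
$$h(Mw/\sqrt d\mid\mathcal G,w)\ge-(4\alpha+2\kappa+C)\,d' .$$

*Proof.* Let $k=d/2$. We construct $W=[w^1,\dots,w^k]$, independent of $M$ given $\mathcal G$, whose columns each have the conditional law of $w$. Writing $\ell_i$ for the distance of $w^i$ from the span of the earlier columns, we will ensure that
$$\mathbb E\log(\ell_i/\sqrt d)\ge-4\alpha-C .\tag{9}$$

In the case of signs, multiply $k$ columns of a Hadamard matrix by a random diagonal sign matrix. Then $\ell_i=\sqrt d$.

Otherwise take conditionally independent copies of $w$. Given the earlier columns, choose measurably an orthonormal basis of $\mathbb R^d$ whose first $k$ vectors are orthogonal to them. Let $(z,z')\in\mathbb R^k\times\mathbb R^k$ be the coordinates of $w^i$ in this basis, so that $\ell_i\ge\|z\|$.

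We have $-\alpha d\le h(z)+h(z')$. The Gaussian maximum entropy bound gives $h(z')\le\frac k2\log(4\pi e)$. Hence $h(z)\ge-(2\alpha+C)k$.

Consider the function $(\|x\|/\sqrt k)^{-k/2}e^{-\|x\|^2/2}$ on $\mathbb R^k$. Its integral over the ball of radius $\sqrt k$ is at most twice the volume of the ball, hence at most $2(2\pi e)^{k/2}$. Its integral outside the ball is at most $(2\pi)^{k/2}$. Gibbs' inequality against the normalized function gives
$$h(z)\le\tfrac k2\,\mathbb E\log(\|z\|/\sqrt k)+\tfrac12\mathbb E\|z\|^2+Ck .$$
Since $\mathbb E\|z\|^2\le2k$, this proves (9).

Now let the columns of $O\in\mathbb R^{d\times k}$ be an orthonormal basis of the orthogonal complement of the columns of $W$. Then $|\det[W/\sqrt d,O]|=\prod_i(\ell_i/\sqrt d)$. A linear change of variables in each row of $M$ gives
$$h(MW/\sqrt d,\,MO\mid\mathcal G,W)=h(M\mid\mathcal G)+d'\sum_i\mathbb E\log\frac{\ell_i}{\sqrt d}\ \ge\ -(2\kappa+4\alpha+C)kd' .$$
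By subadditivity and the maximum entropy bound for $MO$, the left-hand side is at most
$$k\,h(Mw/\sqrt d\mid\mathcal G,w)+\tfrac{kd'}2\log(4\pi e).$$
Dividing by $k$ finishes the proof. ∎

**Lemma 12 (Fano-type bound).** *Let $w\in\mathbb R^q$ satisfy $\mathbb E\|w\|^2\le q$ and $h(w\mid\mathcal G)\ge-\alpha q$, with $\alpha\ge0$. There is $\gamma>0$, depending only on $\alpha$, such that $\mathbb P[\|w-\widehat w\|\le\gamma\sqrt q]\le1/2$ for every function $\widehat w$ of $\mathcal G$.*

*Proof.* Let $t$ be this probability. Revealing whether the event occurs lowers the entropy by at most $\log2$. Apply the maximum entropy bound to $w-\widehat w$ on the event and to $w$ on its complement:
$$-\alpha q\le\log2+t\,\frac q2\log(2\pi e\gamma^2)+(1-t)\frac q2\log\frac{2\pi e}{1-t}\le tq\log\gamma+Cq .$$
Take $\gamma=e^{-2(\alpha+C)}$. ∎
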